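\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{cite,amsmath,amsthm,amssymb}
\newcommand{\R}{\mathbb{R}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\V}{\mathsf{V}}
\newcommand{\ul}[1]{\underline{#1}}
\newcommand{\Xmax}{X_{\max}}
\DeclareMathOperator{\pen}{pen}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\dist}{dist}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{defn}{Definition}
\newtheorem{rmk}{Remark}

\title{Noisy Tensor Completion with a Sparse CP Factor:\\ How the Likelihood Determines the Logarithmic Factor}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the completion of a tensor with a sparse canonical polyadic (CP) factor and $d$ degrees of freedom from $m$ noisy entries. Jain, Gutierrez and Haupt proved an error bound of order $(1+Q_D)\,d\log(n_{\max})/m$, where $n_{\max}$ is the largest dimension and $Q_D$ bounds the Kullback--Leibler divergences in the model. We prove an oracle inequality in Hellinger loss, for arbitrary likelihoods, in which $Q_D$ is absent and $n_{\max}$ is replaced by an index of the scalar likelihood. The support of the sparse factor costs a separate additive term. The index is always polynomial in $n_{\max}$ on their candidate class. It is bounded for Gaussian, Poisson, Cauchy and Gaussian-mixture observations, even when the entries are unbounded. For entries observed through an arbitrary monotone link we prove a matching lower bound, which determines the minimax risk up to constants. Depending on the link, the true factor in front of $d/m$ can be a constant, $\log\log(m/d)$ or $\log(m/d)$.
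\end{abstract}

\begin{IEEEkeywords}
Noisy tensor completion, sparse CP decomposition, complexity regularization, oracle inequalities, minimax rates, one-bit measurements.
\end{IEEEkeywords}

\section{Introduction}
A matrix or tensor with few degrees of freedom can be estimated from a small random sample of its entries. In applications these entries may carry additive noise, arrive as counts, or pass through a quantizer or a saturating sensor. It is therefore useful to have error bounds that cover all observation models together and show how the model affects the error.

Jain, Gutierrez and Haupt \cite{JGH} gave a general bound for $n_1\times n_2\times n_3$ tensors $\ul X=[A,B,C]$ with $F$ CP components and a sparse factor $C$. Put $N=n_1n_2n_3$ and $n_{\max}=\max\{n_1,n_2,n_3,F\}$. Their candidate class $\X$ has bounded factors, quantized to $L_{\rm lev}\approx n_{\max}^\beta$ levels. Suppose that $m$ entries are observed on average, and that $Q_D$ bounds the entrywise Kullback--Leibler (KL) divergence between the truth and every candidate. Their Theorem~1 states that a complexity-regularized maximum likelihood estimate satisfies
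\begin{equation}\label{eq:old}
\begin{split}
\frac{\E[-2\log \mathsf A(p_{\hat{\ul X}},p_{\ul X^*})]}{N}\le{}&
3\min_{\ul X\in\X}\left\{\frac{D(p_{\ul X^*}\|p_{\ul X})}{N}
+K\beta(1+Q_D)\log(n_{\max})\frac{(n_1+n_2)F+\|C\|_0}{m}\right\}\\
&+\frac{8Q_D\log m}{m},
\end{split}
\end{equation}
where $\mathsf A$ is the Hellinger affinity and $K$ is an absolute constant. The factor $\log n_{\max}$ is the code length of one parameter, and it is the same for every likelihood. We ask what should stand in its place.

\subsection{Our Contributions}
Theorem~\ref{thm:main} bounds the Hellinger risk by an approximation error plus a multiple of
\[
\frac1m\left\{\big[(n_1+n_2)F+\|C\|_0\big]\log M+\log\binom{n_3F}{\|C\|_0}\right\},
\]
where $M$ is an index of the one-dimensional likelihood family. It needs no bound on the factors, the entries or the KL divergences. It also allows an unknown rank, unknown nonuniform sampling and a misspecified likelihood. For every likelihood, $\log M=O(\beta\log n_{\max})$ on the class of \cite{JGH}. For many likelihoods, including heavy-tailed and multimodal ones, $M=O(1)$.

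Theorem~\ref{thm:link} shows that $\log M$ is the correct price whenever a regular family is observed through a monotone link. The link may have jumps and flat parts, so the theorem covers one-bit measurements with a general noise law. It expresses the minimax risk through an elementary measure of how abruptly the link steepens.

\subsection{Relation with existing works}
The bound \eqref{eq:old} extends the matrix result of Soni et al.\ \cite{NMC}. The same coding argument has since been used for nonnegative tensor factorization \cite{ZN} and for group-sparse CP models of unknown rank \cite{CBWW}. These results keep both the logarithm and the KL bound. The minimax lower bounds for sparse factor models in \cite{SH,ZN,KLTZ} match the corresponding upper bounds for real-valued factors only up to logarithms. Efficient algorithms are available under incoherence and stronger sampling conditions \cite{XYZ,CLPC}. Our concern here is statistical.

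Our estimator is a penalized $\rho$-estimator, a method due to Baraud, Birg\'e and Sart \cite{BBS,BB}. That it avoids KL bounds is their discovery. The closest risk bounds we know are those of Baraud and Chen \cite[Theorem 1]{BC} and Chen \cite{Chen}. For exponential families with a monotone link and a model of VC dimension $d$, they have order $(d/m)\log(m/d)$. For sparse CP models we recover this order, leave the exponential families, and identify the links for which the logarithm is needed. Massart and N\'ed\'elec \cite{MN} showed that such a logarithm can be necessary in classification with noisy labels. Our lower bound uses a similar search among many locations.

The main new tool is a local packing bound for polynomial models, Lemma~\ref{lem:pack}. It does not involve the ambient dimension $N$, whereas Warren's theorem \cite{Warren} and the general covering bound of Zhang and Kileel \cite{ZK} do. Its proof borrows Dudley's random sampling argument \cite{Dudley} and bases of maximal volume \cite{AK}, and it counts dimensions of polynomial spaces in the spirit of \cite{RBG}. We also use symmetrization with an offset, as in \cite{LRS}.

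\subsection{Outline}
Section~\ref{sec:setup} defines the model, the index and the estimator. Section~\ref{sec:main} states the main theorem and applies it to additive noise and to monotone links. Section~\ref{sec:concl} lists open questions, and Section~\ref{sec:app} contains the proofs.

\subsection{Notation}
We write $[A,B,C]=\sum_{f=1}^Fa_f\circ b_f\circ c_f$, where $a_f,b_f,c_f$ are the columns of $A\in\R^{n_1\times F}$, $B\in\R^{n_2\times F}$, $C\in\R^{n_3\times F}$. The number of nonzero entries of $C$ is $\|C\|_0$. Tensor entries carry a single index: $X_i$, $i\in[N]$.

All densities are taken with respect to a fixed $\sigma$-finite measure. For densities $q,q'$ put
\[
\mathsf A(q,q')=\int\sqrt{qq'},\qquad h^2(q,q')=1-\mathsf A(q,q'),\qquad
\psi(q,q')=\frac{\sqrt{q'}-\sqrt q}{\sqrt{q'}+\sqrt q},
\]
with $0/0=0$. Then $h$ is a metric and $2h^2\le-2\log\mathsf A\le D$, where $D$ is the KL divergence. For a function $f$ on a finite set $\cB\subset\R$, the quadratic variation $\V(f;\cB)$ is the maximum of $\sum_j(f(t_j)-f(t_{j-1}))^2$ over increasing sequences in $\cB$. It is zero if $|\cB|\le1$. The letter $K$ denotes absolute constants that may change from line to line.

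\section{Problem Setup}\label{sec:setup}
\subsection{Data model}
Let $I\subseteq\R$ be the set of allowed entry values, and let $\{p_x:x\in I\}$ be any known family of densities. The candidate class $\X$ is any nonempty countable set of tensors with entries in $I$. Countability serves only to ensure measurability. Entry $i$ has a true density $p_i^*$. The case of main interest is $p_i^*=p_{X_i^*}$ with $\ul X^*=[A^*,B^*,C^*]$ and $C^*$ sparse, but we do not assume this.

\subsection{Observation setup}
Each index $i$ enters the sample $S$ independently with probability $\gamma_i$, and $m=\sum_i\gamma_i>0$. Given $S$, we observe independent $Y_i\sim p_i^*$ for $i\in S$. The loss is
\[
\ell(\ul X)=\frac1m\sum_i\gamma_i\,h^2(p_i^*,p_{X_i}).
\]
Under uniform sampling, $\gamma_i=\gamma=m/N$, this is the average over all entries.

Fix a resolution $\epsilon\in[0,1]$. For $x,t\in I$ and a scalar observation $Y$, let
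\[
\eta_x(t)=h^2(p_x,p_t)+\epsilon^2,\qquad f_x(t)=\psi(p_x,p_t)(Y).
\]
We write $\E_x$ and $\P_x$ when $Y\sim p_x$.

\begin{defn}\label{def:index}
The index $M(\epsilon)$ of the family is the least integer $M\ge3$ with the following two properties, or $\infty$ if there is none. For every finite $\T\subseteq I$, every $x\in\T$ and every $s>0$, with $\cB(s)=\{t\in\T:\eta_x(t)\le s\}$:
\begin{itemize}
\item[(V)] $\E_x\V(f_x;\cB(s))\le Ms$;
\item[(P)] there is a polynomial $z\ge0$ of degree at most $M$ such that
\[
\mathbf 1\{t\notin\cB(s)\}\le\min\{1,z(t)\}\le M\big(\eta_x(t)/s\big)^2\qquad\text{for all }t\in\T.
\]
\end{itemize}
\end{defn}
Property (V) limits the oscillation of likelihood ratios on a Hellinger ball. Property (P) asks that a polynomial detect when the parameter leaves the ball. Neither involves the tensor model.

\subsection{Estimation procedure}
Fix an integer $M\ge3$ and a weight $\lambda>0$. Minimizing over all CP representations, with any $F\ge1$, define
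\[
\pen(\ul X)=\min_{\ul X=[A,B,C]}\left\{\big[(n_1+n_2)F+\|C\|_0\big]\log M+\log\binom{n_3F}{\|C\|_0}\right\}.
\]
Note that $\pen\ge2$. Candidates are compared through
\begin{align*}
T(\ul X,\ul X')&=\sum_{i\in S}\psi(p_{X_i},p_{X_i'})(Y_i),\\
\Upsilon(\ul X)&=\sup_{\ul X'\in\X}\{T(\ul X,\ul X')-\lambda\pen(\ul X')\}+\lambda\pen(\ul X).
\end{align*}
The estimate $\hat{\ul X}$ is the first element, in a fixed enumeration of $\X$, for which
\begin{equation}\label{eq:est}
\Upsilon(\hat{\ul X})\le\inf_{\X}\Upsilon+1 .
\end{equation}
Since $\psi(q,q')=\tanh(\frac14\log(q'/q))$, the statistic $T$ is a bounded version of the log-likelihood ratio. Without the $\tanh$, minimizing $\Upsilon$ would be complexity-regularized maximum likelihood.

\section{Main result}\label{sec:main}
\begin{thm}\label{thm:main}
There is an absolute constant $\lambda_0\ge1$ with the following property. Let $\epsilon\in[0,1]$, $M\ge M(\epsilon)$ and $\lambda\ge\lambda_0$. For all true densities $p_i^*$ and all sampling probabilities $\gamma_i$, the estimate \eqref{eq:est} satisfies
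\begin{equation}\label{eq:main}
\E\,\ell(\hat{\ul X})\le K\inf_{\ul X\in\X}\left\{\ell(\ul X)+\lambda\frac{\pen(\ul X)}{m}\right\}+K\epsilon^2 .
\end{equation}
\end{thm}
\begin{proof}
See Section~\ref{app:main}.
\end{proof}

To apply the theorem one bounds the index. We say that a density $p$ on $\R$ has finite Fisher information if $\sqrt p$ is locally absolutely continuous with a square-integrable derivative.

\begin{prop}\label{prop:index}
The index obeys the following bounds.
\begin{itemize}
\item[(a)] For any family on a finite set $I$, $M(0)\le8|I|$.
\item[(b)] Suppose $p_x=q_{\varphi(x)}$, where $\varphi$ is monotone and $\theta\mapsto q_\theta(y)$ is log-concave on an interval for every $y$. Then $M(\epsilon)\le K\epsilon^{-4}$.
\item[(c)] For additive noise with a log-concave density and $I=\R$, and for Poisson observations with mean $x\in I=[0,\infty)$, $M(0)\le K$.
\item[(d)] Suppose $p_x(y)=\sigma^{-1}p((y-x)/\sigma)$ and $I=\R$, where $p$ has finite Fisher information and finitely many monotone pieces. Then $M(0)$ is finite and depends only on $p$.
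\end{itemize}
\end{prop}
\begin{proof}
See Section~\ref{app:index}.
\end{proof}
Part (b) includes all one-parameter exponential families with a monotone link. Part (d) includes Cauchy and Student noise and finite Gaussian mixtures.

\begin{rmk}
In the class of \cite{JGH}, all entries lie in one arithmetic progression with at most $2FL_{\rm lev}^3$ terms. By part (a) we may take $\epsilon=0$ and $\log M\le K\beta\log n_{\max}$, whatever the likelihood. So, up to an absolute constant, \eqref{eq:main} is never worse than the Hellinger bound implied by \eqref{eq:old}, and it remains valid when $Q_D=\infty$.

If $Q_D<\infty$, the inequality $1-e^{-v}\ge v/(1+v)$ gives $-2\log\mathsf A\le(2+Q_D)h^2$ entrywise. The loss in \eqref{eq:old} is then at most $2+Q_D$ times the right side of \eqref{eq:main}. For $\ul X^*\in\X$ this is of order $(1+Q_D)\pen(\ul X^*)/m$. For other $\ul X^*$ the conversion also multiplies the approximation term by $2+Q_D$, which \eqref{eq:old} does not.
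\end{rmk}

\subsection{Additive Noise Case}
Take $\X$ to be the set of all tensors with rational CP factors, and set $M=M(0)$ and $\lambda=\lambda_0$. The estimator then uses no information about rank, sparsity or amplitudes.

\begin{cor}\label{cor:add}
Let the sampling be uniform and the noise additive with density $\sigma^{-1}p(\cdot/\sigma)$, where $p$ is log-concave or as in Proposition~\ref{prop:index}(d). Let $\ul X^*=[A^*,B^*,C^*]$ have $F$ components and $\|C^*\|_0=k\ge1$. Then
\[
\frac1N\,\E\sum_i\min\{\sigma^2,(\hat X_i-X_i^*)^2\}\le K_p\,\sigma^2\,\frac{(n_1+n_2)F+k\log(en_3F/k)}{m},
\]
where $K_p$ depends only on $p$. If $\|\ul X^*\|_\infty\le\Xmax$ and the entries of $\hat{\ul X}$ are clipped to $[-\Xmax,\Xmax]$, then
\[
\frac{\E\|\hat{\ul X}-\ul X^*\|_F^2}{N}\le K_p\,(\sigma^2+4\Xmax^2)\,\frac{(n_1+n_2)F+k\log(en_3F/k)}{m}.
\]
\end{cor}
\begin{proof}
See Section~\ref{app:cor}.
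\end{proof}

\begin{rmk}
For Gaussian noise, the second bound removes the factor $\log n_{\max}$ and the bounds on the factors from \cite[Corollary 1]{JGH}. The logarithm that remains pays for locating the support of $C^*$. The same rate holds for Cauchy noise, which has no mean.
\end{rmk}

\subsection{Monotone Link Case}
Call a family $\{q_\theta:\theta\in[0,1]\}$ \emph{regular} with constant $L_0\ge1$ if $\theta\mapsto\sqrt{q_\theta(y)}$ is absolutely continuous for every $y$ and
\[
\int(\partial_\theta\sqrt{q_\theta})^2\le L_0,\qquad
h^2(q_\theta,q_{\theta'})\ge\frac{(\theta-\theta')^2}{L_0},\qquad
D(q_\theta\|q_{\theta'})\le L_0(\theta-\theta')^2 .
\]
Let $I$ be an interval, and let $p_x=q_{\varphi(x)}$, where $\varphi$ is \emph{any} nondecreasing function on $I$ with infimum $0$ and supremum $1$. One example is a bounded monotone sensor response followed by Gaussian noise. Another is a one-bit measurement with any noise distribution function that is nonconstant and bounded away from $0$ and $1$ on $I$.

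For a bounded interval $J\subseteq I$ of length $|J|$ and a number $L\ge2$, put
\[
J^L=\{t\in I:\dist(t,J)\le|J|/L\},\qquad \osc(J)=\sup_J\varphi-\inf_J\varphi .
\]
Let $M_\varphi(\epsilon)$ be the least integer $L\ge2$ such that
\begin{equation}\label{eq:steep}
\osc(J^L)\le L\max\{\osc(J),\epsilon\}\qquad\text{for every bounded interval }J\subseteq I .
\end{equation}
If \eqref{eq:steep} holds for $L$, it holds for all larger values, and it always holds for $L\ge1/\epsilon$. The number $M_\varphi$ is large when a long, nearly flat stretch of $\varphi$ adjoins a sharp rise.

\begin{thm}\label{thm:link}
Let $4\le F\le\min\{n_1,n_3\}$, $4n_3\le k\le n_3F$ and $d=(n_1+n_2)F+k$. Let the sampling be uniform with $m\ge\max\{d,\,n_3F\log(en_3F/k)\}$. Let $\mathcal C$ be the set of tensors $[A,B,C]$ with $F$ components, $\|C\|_0\le k$ and entries in $I$. Then, with $p_i^*=p_{X_i^*}$,
\[
\inf_{\hat{\ul X}}\sup_{\ul X^*\in\mathcal C}\E\,\ell(\hat{\ul X})\;\asymp\;
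\frac{d\log M_\varphi\big(\sqrt{d/m}\big)+k\log(en_3F/k)}{m}.
\]
The infimum is over all estimators, and \eqref{eq:est} attains the rate. The implied constants depend only on $L_0$, and in particular not on $\varphi$ or $I$.
\end{thm}
\begin{proof}
See Section~\ref{app:link}.
\end{proof}

\begin{rmk}\label{rmk:ex}
For large $m/d$, the factor $\log M_\varphi(\sqrt{d/m})$ has the following orders, which are verified in Section~\ref{app:ex}.
\begin{center}\upshape
\begin{tabular}{ll}
link & factor\\\hline
bi-Lipschitz & $1$\\
$e^{1-1/x}$ on $(0,1]$ & $\log\log(m/d)$\\
logistic on $[-\Xmax,\Xmax]$, $\Xmax\ge2$, with range rescaled to $[0,1]$ & $\log\min\{\Xmax,m/d\}$\\
$\max\{x,0\}$ on $[-1,1]$ & $\log(m/d)$
\end{tabular}
\end{center}
The third row describes logistic one-bit measurements that are flipped with a fixed probability in $(0,1/2)$. The last row shows that no bound valid for all likelihoods can omit the logarithm in \eqref{eq:old}.
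\end{rmk}

\section{Conclusion and Future Directions}\label{sec:concl}
We have bounded the cost of each degree of freedom in sparse CP completion by the logarithm of an index of the scalar likelihood, and shown that this cost is exact for regular families with a monotone link. We do not claim that the index is sharp for every family. Finding the exact cost for likelihoods with nearly singular pairs is a natural next problem. Our constants are not optimized, and we give no efficient algorithm for \eqref{eq:est}.

\section{Appendix}\label{sec:app}
\subsection{Proof of Main Theorem}\label{app:main}
The theorem follows from a uniform bound on the comparison statistic.

\begin{lemma}\label{lem:key}
There is an absolute constant $\lambda_0\ge1$ such that, if $M\ge M(\epsilon)$ and $\ul X^0\in\X$, then
\[
Z=\sup_{\ul X\in\X}\Big\{T(\ul X^0,\ul X)+\frac m8\ell(\ul X)-\lambda_0\pen(\ul X)\Big\}
\]
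satisfies $\E Z\le Km(\ell(\ul X^0)+\epsilon^2)$.
\end{lemma}
\begin{proof}
See Section~\ref{app:key}.
\end{proof}

Fix $\ul X^0\in\X$. Since $\lambda\ge\lambda_0$, we have $\Upsilon(\ul X^0)\le Z+\lambda\pen(\ul X^0)$. Since $T$ is antisymmetric,
\[
\Upsilon(\hat{\ul X})\ge-T(\ul X^0,\hat{\ul X})-\lambda\pen(\ul X^0)+\lambda\pen(\hat{\ul X})
\ge\frac m8\ell(\hat{\ul X})-Z-\lambda\pen(\ul X^0).
\]
By \eqref{eq:est}, $\frac m8\ell(\hat{\ul X})\le2Z+2\lambda\pen(\ul X^0)+1$. Taking expectations and then the infimum over $\ul X^0$ proves \eqref{eq:main}. \hfill$\square$

\subsection{Proof of Lemma \ref{lem:key}}\label{app:key}
We first prove the packing bound. A \emph{query} is a triple $(i,z,a)$, where $i\in[N]$, $z\ge0$ is a polynomial of degree at most $2M$, and $a\in\R$. The \emph{answer} of $\ul X$ is $0$ if $z(X_i)<1$. Otherwise it is $+1$ if $X_i\ge a$ and $-1$ if $X_i<a$. For a finite measure $\nu$ on queries, put
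\[
U_\nu(\ul X)=\int\min\{1,z(X_i)\}\,d\nu,\qquad
\rho_\nu(\ul X,\ul X')=\nu\{\text{queries that $\ul X$ and $\ul X'$ answer differently}\}.
\]

\begin{lemma}\label{lem:pack}
Let $R>0$ and $0<\delta\le1$. Let $\cP$ be a nonempty finite set of tensors with $\pen\le u$ and $U_\nu\le M^{11}R$, such that $\rho_\nu\ge\delta R$ for any two distinct members. Then $\log|\cP|\le Ku\log(2/\delta)$.
\end{lemma}

\begin{proof}
We use Warren's theorem in the following form \cite[Corollary 2.1]{GJ}: $r\ge d$ real polynomials of degree at most $g$ in $d$ variables take at most $(8egr/d)^d$ sign patterns in $\{-1,0,1\}^r$.

Put $d=\lfloor u/\log M\rfloor$, so that $2\le d\le u$. The condition $\pen\le u$ allows at most $u(u+1)$ pairs $(F,\|C\|_0)$, and at most $e^u$ supports for each pair. Hence $\cP$ is covered by at most $e^{3u}$ images of polynomial maps $\R^d\to\R^N$ of degree at most three. For an integer $n\ge u$ set
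\[
b=4M^{11}n,\qquad G=e^{3u}(768\,eMb/d)^d .
\]
Since $d\log M\le u$ and $d\log(u/d)\le u$, we have $\log G\le Ku\log(2n/u)$. We can therefore choose $n=\lceil K_0u\delta^{-1}\log(2/\delta)\rceil$, with $K_0$ absolute, so that
\begin{equation}\label{eq:n}
\delta n>64\log(2G).
\end{equation}
It suffices to show that $|\cP|<\lceil e^{\delta n/32}\rceil$. Suppose not, and discard members until equality holds.

\emph{Sampling.} Draw queries $(i_j,z_j,a_j)$ from a Poisson process of intensity $(n/R)\nu$, and put
\[
q_j(\ul X)=\frac{z_j(X_{i_j})}{1+z_j(X_{i_j})}.
\]
Call $\ul X\in\cP$ \emph{light} if $\sum_jq_j(\ul X)\le b$. This sum has mean at most $b/4$. By two applications of Markov's inequality, at least half of $\cP$ is light with probability at least $1/2$.

The number of sampled queries on which two given members differ is Poisson with mean at least $\delta n$. It is at most $\delta n/2$ with probability at most $e^{-\delta n/8}$. There are at most $2e^{\delta n/16}$ pairs, and $2e^{-\delta n/16}<1/2$. So we can fix a sample for which at least half of $\cP$ is light and every pair differs on more than $\delta n/2$ queries.

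\emph{A matrix of small rank.} Let $\pi_{\ul X}$ be the law of a random set $E$ that contains each $j$ independently with probability $q_j(\ul X)$. Thus
\[
\pi_{\ul X}(E)=\frac{\prod_{j\in E}z_j(X_{i_j})}{\prod_j(1+z_j(X_{i_j}))}.
\]
Form the matrix $(\pi_{\ul X}(E))$, with rows indexed by light $\ul X$ and columns by sets with $|E|\le2b$. Each row sums to at least $1/2$, by Markov's inequality. The denominator only rescales rows. On each of the polynomial images above, the numerator is a polynomial of degree at most $12Mb$ in $d$ variables. The rank is therefore at most $e^{3u}\binom{12Mb+d}{d}\le G$.

Among the rows, choose a basis of the row space that spans the largest volume, and let $\ul X^1,\ul X^2,\dots$ index it. By Cramer's rule, every row is a combination of the basis rows with coefficients in $[-1,1]$. Hence $\pi_{\ul X}(E)\le\sum_l\pi_{\ul X^l}(E)$ for every light $\ul X$ and $|E|\le2b$, and
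\[
\frac12\le\sum_{|E|\le2b}\pi_{\ul X}(E)\le\sum_l\sum_E\sqrt{\pi_{\ul X}(E)\pi_{\ul X^l}(E)}
\le\sum_l\exp\Big(-\frac12\sum_j\Big(\sqrt{q_j(\ul X)}-\sqrt{q_j(\ul X^l)}\Big)^2\Big).
\]
The last step uses that affinities multiply over independent coordinates. So we may assign to each light $\ul X$ an index $l$ with
\[
\sum_j\Big(\sqrt{q_j(\ul X)}-\sqrt{q_j(\ul X^l)}\Big)^2\le2\log(2G).
\]

\emph{Counting.} Let $E_l=\{j:q_j(\ul X^l)>1/8\}$. Then $|E_l|\le8b$, because $\ul X^l$ is light. A nonzero answer of $\ul X$ to query $j$ means $q_j(\ul X)\ge1/2$. If $j\notin E_l$, it contributes at least $1/8$ to the last sum. Hence $\ul X$ has at most $16\log(2G)$ nonzero answers outside $E_l$.

Two light tensors with the same $l$ and the same answers on $E_l$ thus differ on at most $32\log(2G)<\delta n/2$ queries, so they are equal. On each polynomial image, the answers on $E_l$ are determined by the signs of $16b$ polynomials of degree at most $6M$. By Warren's theorem, at most $G$ answer vectors occur on $E_l$ in total. Therefore $|\cP|\le2G^2$, which contradicts \eqref{eq:n}.
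\end{proof}

We now prove Lemma~\ref{lem:key}. By monotone convergence we may assume that $\X$ is finite. Let $\T$ be the set of all entries of its members.

\emph{Step 1: scalar inequalities.} For densities $p^*,q,q'$, write $h=h(p^*,q)$ and $h'=h(p^*,q')$, and let $\E^*$ denote expectation under $p^*$. Then
\begin{equation}\label{eq:psi}
\E^*\psi(q,q')\le4h^2-\tfrac38h'^2,\qquad \E^*\psi(q,q')^2\le2h^2+2h'^2 .
\end{equation}
Inequalities of this form are the basis of $\rho$-estimation \cite{BB}, and we include a short proof. Put $c=\sqrt{p^*}$ and $v=(\sqrt q+\sqrt{q'})/2$. We have $c^2=2cv-v^2+(c-v)^2$, $2\psi v=\sqrt{q'}-\sqrt q$ and $\int\psi v^2=0$. Therefore
\[
\E^*\psi\le h^2-h'^2+\int(c-v)^2\le h^2-h'^2+\tfrac12(h+h')^2,
\]
and $hh'\le2h^2+h'^2/8$ gives the first inequality. The second follows from
$|\psi|c\le|\psi|v+|c-v|=\max\{|c-\sqrt q|,|c-\sqrt{q'}|\}$.

Also, $p^*\le2q+2(\sqrt{p^*}-\sqrt q)^2$. So every function $g$ with values in $[0,1]$ satisfies
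\begin{equation}\label{eq:transfer}
\E^*g\le2\int gq+4h^2 .
\end{equation}

\emph{Step 2: one entry.} Fix $i$ and put $x=X_i^0$, $f=f_x$ and $\eta=\eta_x$. Let $\chi(t)=h^2(p_i^*,p_t)$ and $\kappa=\chi(x)+\epsilon^2$, so that $\eta\le2\chi+2\kappa$.

A \emph{level} is a number $s\in\{1,\frac12,\frac14,\dots\}$ such that $0<\eta(t)\le2s$ for some $t\in\T$. There are finitely many. For each level, let $z_s$ be given by (P) and let $V_s=\V(f;\cB(2s))$. Then $\E_xV_s\le2Ms$. Splitting the sum at $s=\sqrt M\eta(t)$, we get from (P) that
\begin{equation}\label{eq:levels}
\sum_ss\min\{1,z_s(t)\}\le4\sqrt M\,\eta(t).
\end{equation}
Let $s_*$ be the smallest level with $\sum_{s\le s_*}V_s>M^9$. If there is none, put $s_*=\infty$ and $z_\infty=0$. Markov's inequality gives $\P_x(s_*=s)\le4M^{-8}s$. By \eqref{eq:levels} and $M\ge3$,
\begin{equation}\label{eq:cut}
\E_x\min\{1,z_{s_*}(t)\}\le16M^{-7}\eta(t)\le\eta(t)/128 .
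\end{equation}
Call $t$ \emph{cut} if $z_{s_*}(t)\ge1$. Define $\xi_i(t)=1$ if $t$ is cut and $\xi_i(t)=f(t)$ otherwise, so that $\xi_i\ge f$. By \eqref{eq:transfer} and \eqref{eq:cut}, $t$ is cut with probability at most $\chi(t)/32+5\kappa$ under $p_i^*$. With \eqref{eq:psi} this gives
\begin{equation}\label{eq:xi}
\E^*\xi_i(t)\le-\chi(t)/4+14\kappa,\qquad \E^*\xi_i(t)^2\le K(\chi(t)+\kappa).
\end{equation}

Next we encode $\xi_i$ by queries. The function $\Gamma_s(a)=\V(f;\cB(2s)\cap(-\infty,a])$ is nondecreasing, with total increase $V_s$. For $t<t'$ in $\cB(2s)$ it satisfies $(f(t')-f(t))^2\le\Gamma_s(t')-\Gamma_s(t)$. Let $\nu_i$ give mass $d\Gamma_s(a)$ to $(i,z_s,a)$ for each level $s<s_*$, and mass $4$ to $(i,z_{s_*},0)$. Its total mass is at most $2M^9$. Almost surely, for all $\ul X,\ul X'\in\X$,
\begin{equation}\label{eq:control}
(\xi_i(X_i)-\xi_i(X_i'))^2\le\rho_{\nu_i}(\ul X,\ul X').
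\end{equation}
To see this, let $t<t'$ be the two entries.
\begin{itemize}
\item If both are cut, the left side is zero.
\item If exactly one is cut, the query of mass $4$ separates them.
\item If neither is cut, then $\max\{\eta(t),\eta(t')\}\le s_*$ by (P). If this maximum is zero, then $f(t)=f(t')=0$ almost surely. Otherwise it lies in $(s,2s]$ for a level $s<s_*$. Both points then belong to $\cB(2s)$, and $z_s\ge1$ at one of them at least. So every query $(i,z_s,a)$ with $t<a\le t'$ separates them, and these queries have mass $\Gamma_s(t')-\Gamma_s(t)$.
\end{itemize}

Finally, put
\[
u_i(t)=\frac1{2M^9}\int\min\{1,z(t)\}\,d\nu_i\in[0,1],\qquad w_i=\xi_i^2+u_i\in[0,2].
\]
By \eqref{eq:levels} and \eqref{eq:cut}, $\E_xu_i(t)\le\eta(t)$. Hence \eqref{eq:transfer} and \eqref{eq:xi} give $\E^*w_i(t)\le K(\chi(t)+\kappa)$.

Perform this construction with $Y=Y_i$ for $i\in S$, and set $\xi_i,u_i,w_i,\nu_i$ to zero for $i\notin S$. These objects are independent across $i$. Write $\Xi(\ul X)=\sum_i\xi_i(X_i)$, $W(\ul X)=\sum_iw_i(X_i)$ and $H_0=m(\ell(\ul X^0)+\epsilon^2)$. For an absolute constant $K_1\ge1$, we have shown that
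\begin{equation}\label{eq:means}
T(\ul X^0,\ul X)\le\Xi(\ul X),\qquad
\E\,\Xi(\ul X)\le-\frac m4\ell(\ul X)+14H_0,\qquad
\E W(\ul X)\le K_1(m\ell(\ul X)+H_0).
\end{equation}

\emph{Step 3: chaining.} Condition on the data and let $\nu=\sum_i\nu_i$. Obtain $\nu'$ from $\nu$ by replacing each query $(i,z,a)$ with $(i,(z/v)^2,a)$, where $v$ is uniform on $(0,1]$. Since $\int_0^1\min\{1,z^2/v^2\}\,dv\le2\min\{1,z\}$, we have $U_{\nu'}\le2U_\nu$.

The set of $v$ for which exactly one of $z(t),z(t')$ is at least $v$ has length $|\min\{1,z(t)\}-\min\{1,z(t')\}|$. Thus $\sum_i|u_i(X_i)-u_i(X_i')|\le\rho_{\nu'}(\ul X,\ul X')$. Moreover,
\[
(w_i(t)-w_i(t'))^2\le8(\xi_i(t)-\xi_i(t'))^2+2|u_i(t)-u_i(t')|.
\]
Let $\zeta(\ul X)$ be either $(\xi_i(X_i))_i$ or $(w_i(X_i)/3)_i$. In both cases, using \eqref{eq:control},
\[
\|\zeta(\ul X)\|_2^2\le W(\ul X),\qquad
\|\zeta(\ul X)-\zeta(\ul X')\|_2^2\le\rho_{\nu+\nu'}(\ul X,\ul X'),\qquad
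U_{\nu+\nu'}\le6M^9W\le M^{11}W .
\]
So the set $\{\zeta(\ul X):\pen(\ul X)\le u,\ W(\ul X)\le R\}$ lies in the Euclidean ball of radius $\sqrt R$. By Lemma~\ref{lem:pack}, its metric entropy at radius $\delta\sqrt R$ is at most $Ku\log(2/\delta)$.

Let $r$ be a vector of independent uniform signs. Dudley's inequality \cite[Theorem 8.1.6]{Versh} states that the supremum of $\langle r,\cdot\rangle$ over a set containing $0$ is at most $K(\text{entropy integral}+v\cdot\text{diameter})$ with probability at least $1-2e^{-v^2}$. After adding the origin to our set, this bound is at most $K_2\sqrt R(\sqrt u+v)$, with $K_2$ absolute.

We claim that, for an absolute constant $K_3$ and all $\alpha\in(0,1]$,
\begin{equation}\label{eq:offset}
\E_r\sup_{\X}\{\langle r,\zeta\rangle-\alpha W-K_3\pen/\alpha\}\le0 .
\end{equation}
Put $K'=16K_2^2$ and $\Phi=\alpha W+K'\pen/\alpha$. The shells $2^{j-1}K'/\alpha<\Phi\le2^jK'/\alpha$, $j\ge1$, cover $\X$. On shell $j$ we have $\pen\le2^j$, $W\le R_j:=2^jK'/\alpha^2$ and $\Phi\ge2K_2\sqrt{R_j}\,2^{j/2}$. Therefore
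\[
\E_r\sup_\X\{\langle r,\zeta\rangle-\Phi\}\le\sum_{j\ge1}K_2\sqrt{R_j}\int_{2^{j/2}}^\infty2e^{-v^2}dv\le K/\alpha .
\]
Since $\pen\ge1$, increasing the coefficient of $\pen$ proves \eqref{eq:offset}.

\emph{Step 4: symmetrization.} Take an independent copy $(\zeta_i',w_i')_i$ of the random functions $(\zeta_i,w_i)_i$. Exchanging the two copies at one index changes the sign of $\zeta_i-\zeta_i'$ and preserves $w_i+w_i'$. By Jensen's inequality and \eqref{eq:offset},
\begin{align*}
&\E\sup_\X\Big\{\sum_i(\zeta_i-\E\zeta_i)-\alpha(W+\E W)-\frac{2K_3}{\alpha}\pen\Big\}\\
&\qquad\le\E\sup_\X\Big\{\langle r,\zeta-\zeta'\rangle-\alpha(W+W')-\frac{2K_3}{\alpha}\pen\Big\}\le0 .
\end{align*}
With $\zeta_i=w_i/3$ and $\alpha=1/6$, this becomes $\E\sup_\X\{W-3\E W-72K_3\pen\}\le0$. Now take $\zeta_i=\xi_i$ and $\alpha=1/(32K_1)$, and add $\alpha$ times the previous inequality. For an absolute constant $\lambda_0\ge1$ we obtain
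\[
\E\sup_\X\{\Xi-\E\,\Xi-4\alpha\E W-\lambda_0\pen\}\le0 .
\]
By \eqref{eq:means}, the expression in braces is at least $T(\ul X^0,\ul X)+\frac m8\ell(\ul X)-\lambda_0\pen(\ul X)-15H_0$. This proves Lemma~\ref{lem:key}. \hfill$\square$

\subsection{Proof of Proposition \ref{prop:index}}\label{app:index}
We begin with one criterion for (P) and one for (V). For $J\subseteq I$, let $\omega(J)=\epsilon^2+\sup_{t,t'\in J}h^2(p_t,p_{t'})$. We write $[x,t]$ for the segment between $x$ and $t$, in either order.

\begin{lemma}\label{lem:int}
Let $I$ be an interval and $L\ge2$ an integer. Suppose that $\omega([x,t])\le L\eta_x(t)$ for all $x,t\in I$, and that $\omega(J^L)\le L\omega(J)$ for all bounded intervals $J\subseteq I$. Then (P) holds with $M=16L^6$.
\end{lemma}
\begin{proof}
Fix $\T,x,s$ and write $\eta=\eta_x$. The upper inequality in (P) is automatic when $4L^2\eta(t)>s$. In particular, $z=1$ works if $\epsilon^2>s/(4L)$.

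Otherwise $J=\{t\in I:\omega([x,t])\le s/(4L)\}$ is an interval. It contains $x$ and every $t$ with $4L^2\eta(t)\le s$, and $\omega(J)\le s/L$ by the triangle inequality. If $J=I$, then $\cB(s)=\T$ and $z=0$ works. The same holds if $J$ is unbounded, by the second hypothesis applied to long subintervals containing $x$. If $J=\{x\}$, a large multiple of $(t-x)^2$ works, because $\T$ is finite.

In the remaining case $J\ne I$ has a length $w\in(0,\infty)$ and a midpoint $c$. Let
\[
z(t)=\left[\frac{L(t-x)}{w}\left(\frac{2(t-c)}{w(1+2/L)}\right)^{L^2}\right]^{2L^2},
\]
which has degree at most $16L^6$. Since $\omega(J^L)\le s$, a point $t\in\T\setminus\cB(s)$ has distance more than $w/L$ from $J$. Thus $z(t)\ge1$.

It remains to bound $z(t)$ when $t\ne x$ and $4L^2\eta(t)\le s$. Then $t\in J$, and $(1+2/L)^{L^2}\ge L$ gives $z(t)\le(|t-x|/w)^{2L^2}$. Put $J_0=[x,t]$ and $J_{j+1}=J_j^L$, so that $\omega(J_j)\le L^{j+1}\eta(t)$. As long as $4L^{j+2}\eta(t)\le s$, we have $J_j\subseteq J\ne I$. Each extension up to that point is then complete on at least one side, so $(1+1/L)^j|t-x|\le w$. Hence there is a largest such $j$, and for it
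\[
z(t)\le(1+1/L)^{-2jL^2}\le L^{-2j}\le16L^6(\eta(t)/s)^2 .\qedhere
\]
\end{proof}

For (V), suppose that $\theta\mapsto\sqrt{q_\theta(y)}$ is absolutely continuous and $\int(\partial_\theta\sqrt{q_\theta})^2\le L_0$. As a function of $\sqrt{q_\theta}$, the quantity $\psi(q_{\theta_0},q_\theta)$ is Lipschitz with constant $2/\sqrt{q_{\theta_0}}$. Let $\mathrm{TV}$ be its total variation in $\theta$ over an interval of length $w$. The Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:fisher}
\int \mathrm{TV}^2\,q_{\theta_0}\le4L_0w^2 .
\end{equation}
Quadratic variation is at most $\mathrm{TV}^2$, and composition with a monotone link does not increase $\mathrm{TV}$.

\emph{Part (a).} We have $\V(f_x;\cB(s))\le4\sum_{t\in\cB(s)}f_x(t)^2$, whose mean is at most $8|I|s$ by \eqref{eq:psi}. For (P), square the polynomial that interpolates $\mathbf 1\{t\notin\cB(s)\}$ on $\T$.

\emph{Part (b).} For $a,b\ge0$ and $0<\alpha<1$,
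\[
(1-\alpha)a+\alpha b-a^{1-\alpha}b^\alpha\le(\sqrt a-\sqrt b)^2 .
\]
Indeed, the left sides for $\alpha$ and for $1-\alpha$ are nonnegative, and their sum is at most the right side. If $\theta=(1-v)\theta_0+v\theta_1$ with $0<v<1$, then $q_\theta\ge q_{\theta_0}^{1-v}q_{\theta_1}^v$. Integrating the inequality with $\alpha=v/2$ gives
\begin{equation}\label{eq:turn}
h^2(q_{\theta_0},q_\theta)\le2h^2(q_{\theta_0},q_{\theta_1}).
\end{equation}
Let $\theta_0=\varphi(x)$. Almost surely under $p_x$, the function $g(\theta)=\log(q_\theta/q_{\theta_0})(Y)$ is concave and vanishes at $\theta_0$. If $\theta_{1/2}$ is the midpoint of $[\theta_0,\theta_1]$, concavity gives $|g|\le2|g(\theta_{1/2})|+|g(\theta_1)|$ on that segment. The same inequality holds for $\tanh(g/4)$, because $\tanh$ is increasing and subadditive on $[0,\infty]$.

Apply this with $\theta_1=\varphi(t)$ for each of the two extreme points $t$ of $\cB(s)$. By \eqref{eq:psi} and \eqref{eq:turn}, $\E_x\max_{\cB(s)}f_x^2\le Ks$. Since $f_x$ is unimodal, $\V(f_x;\cB(s))\le16\max_{\cB(s)}f_x^2$. So (V) holds with an absolute constant, for every $\epsilon\ge0$. Property (P) holds with $M\ge4\epsilon^{-4}$: take $z=1$ for $s<2$ and $z=0$ for $s\ge2$.

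\emph{Part (c).} These families are log-concave in $x$. So (V) holds as in (b), and \eqref{eq:turn} gives $\omega([x,t])\le8\eta_x(t)$.

For additive noise, any two points of $J^2$ are joined by three equal steps, each shorter than $|J|$ when $|J|>0$. Translation invariance gives $\omega(J^2)\le9\omega(J)$.

For Poisson observations, $h^2(p_x,p_t)=1-\exp(-(\sqrt x-\sqrt t)^2/2)$. On an interval $J$ with right endpoint $b>0$, the square root oscillates by an amount between $|J|/(2\sqrt b)$ and $|J|/\sqrt b$. Hence $\omega(J^2)\le16\omega(J)$. In both cases Lemma~\ref{lem:int} applies with $L=16$.

\emph{Part (d).} The index does not change when $x$ and $y$ are rescaled, so let $\sigma=1$. For any noise density, there is $t_0$ such that $h(p_0,p_t)\ge1/2$ for $|t|\ge t_0$. Also $h(p_0,p_{jt})\le jh(p_0,p_t)$ for integers $j\ge1$. Therefore
\begin{equation}\label{eq:lowh}
h^2(p_x,p_t)\ge c_p\min\{1,(x-t)^2\}
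\end{equation}
for some $c_p>0$. Finite Fisher information gives the reverse inequality with another constant. So both hypotheses of Lemma~\ref{lem:int} hold with $L$ depending only on $p$.

If $s<c_p$, then $\cB(s)$ has diameter at most $2\sqrt{s/c_p}$, and \eqref{eq:fisher} gives (V). If $s\ge c_p$, then (V) holds because $|f_x|\le1$ and $f_x$ has a bounded number of monotone pieces. \hfill$\square$

\subsection{Proof of Corollary \ref{cor:add}}\label{app:cor}
Approximate $A^*,B^*,C^*$ by rational matrices with the same supports. Translation is continuous in $L^2$, so the loss of the resulting tensors tends to zero. By Proposition~\ref{prop:index}, their penalty is at most a constant, depending only on $p$, times $(n_1+n_2)F+k\log(en_3F/k)$. Theorem~\ref{thm:main} with $\epsilon=0$, together with \eqref{eq:lowh}, gives the first bound.

Clipping does not increase any entrywise error. If $|v|\le2\Xmax$, then $v^2\le(1+4\Xmax^2/\sigma^2)\min\{\sigma^2,v^2\}$, which gives the second bound. \hfill$\square$

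\subsection{Proof of Theorem \ref{thm:link}}\label{app:link}
Put $\epsilon=\sqrt{d/m}$ and $M_\varphi=M_\varphi(\epsilon)$. In this subsection the constants in $\lesssim$ and $\gtrsim$ depend only on $L_0$.

\emph{Upper bound.} Regularity and \eqref{eq:steep} give the hypotheses of Lemma~\ref{lem:int} with $L=\lceil2L_0^2M_\varphi^2\rceil$. The set $\varphi(\cB(s))$ has diameter at most $2\sqrt{L_0s}$, so \eqref{eq:fisher} gives (V) with constant $16L_0^2$. Hence $\log M(\epsilon)\lesssim\log M_\varphi$. Choose a countable $\X\subseteq\mathcal C$ whose entrywise image under $\varphi$ is dense in that of $\mathcal C$, and apply Theorem~\ref{thm:main} with $M=M(\epsilon)$ and $\lambda=\lambda_0$.

\emph{A general lower bound.} Given an integer $P\ge2$ and $\Delta\in(0,1]$, let
\[
W_0=\max\Big\{1,\frac{\log P}{36L_0\gamma\Delta^2}\Big\},\qquad W\in[W_0/2,W_0].
\]
Suppose there are $n_{\rm b}$ disjoint blocks of entries, each with $P$ possible patterns of values, while all other entries are fixed. Suppose that every combination of patterns gives a tensor in $\mathcal C$, and that distinct patterns $X,X'$ on a block satisfy
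\begin{equation}\label{eq:pattern}
W\Delta^2\le\sum_{i\in\text{block}}(\varphi(X_i)-\varphi(X_i'))^2\le9W\Delta^2 .
\end{equation}
We claim that the minimax risk is then $\gtrsim n_{\rm b}\log(P)/m$.

Choose the patterns independently and uniformly. Data outside a block are independent of its pattern. Within a block, the KL divergence between two patterns is at most $9L_0\gamma W\Delta^2\le9L_0+\frac14\log P$. Any guess of the pattern is therefore wrong with probability $\gtrsim1$. For large $P$ this follows from Fano's inequality. For bounded $P$ it follows because the two errors of a test between laws at divergence $D$ sum to at least $\frac12e^{-D}$ \cite[Chapter 2]{Tsy}.

Given an estimate, guess the nearest pattern in the metric $(\sum_ih^2)^{1/2}$. A wrong guess forces $\sum_{i\in\text{block}}h^2(p_i^*,p_{\hat X_i})\ge W\Delta^2/(4L_0)\gtrsim\log(P)/\gamma$. Summing over the blocks and dividing by $N$ proves the claim.

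We use the claim three times. A \emph{rectangle} is a product of two index sets, so its indicator has rank one. Any rectangle of area at least $W_0$ contains one of area in $[W_0/2,W_0]$, which we call a \emph{window}. Fix $x_0,x_1\in I$ with $\varphi(x_1)-\varphi(x_0)\ge1/2$.

\emph{The support term.} Let $s=\lfloor k/(4n_3)\rfloor$, $P=\lfloor(F-1)/s\rfloor$ and $\Delta=\varphi(x_1)-\varphi(x_0)$. Then $2n_3F/k\le P\le8n_3F/k$. The set $[n_1]\times[n_2]$ contains $F-1$ disjoint congruent rectangles of area at least $N/(2n_3F)$. By the assumption on $m$, each contains a window.

Form $s$ groups of $P$ congruent windows. A block is one group in one mode-3 slice. A pattern gives the value $x_1$ to one window of the group, and all remaining entries equal $x_0$. The resulting tensors have at most $F$ components and $\|C\|_0\le n_3(s+1)\le k$, and \eqref{eq:pattern} holds. Since $n_{\rm b}=n_3s\ge k/8$, the risk is $\gtrsim k\log(en_3F/k)/m$.

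\emph{The term $d/m$.} Choose the mode $a\in\{1,2,3\}$ corresponding to the largest of $n_1F$, $n_2F$ and $k$. Cut every mode-$a$ slice in the same way into $s$ congruent strips, discarding any remainder.
\begin{itemize}
\item If $a\in\{1,2\}$, take $s=\lfloor F/4\rfloor$ and split the third index.
\item If $a=3$, take $s=\lfloor k/(4n_3)\rfloor$ and split the first index.
\end{itemize}
A block is one strip in one slice. Then $d/24\le n_{\rm b}=n_as\le d$, and each strip has area at least $N/(2d)$.

Attach to each strip at most three rank-one matrices supported on it. Start from a constant tensor and add these matrices with coefficients that depend on the slice. The result has at most $3s+1\le F$ components. It has $\|C\|_0\le4n_3\le k$ if $a\ne3$, and $\|C\|_0\le n_3(3s+1)\le k$ if $a=3$. It thus belongs to $\mathcal C$ whenever its entries lie in $I$.

Take $P=2$ and $\Delta=\varphi(x_1)-\varphi(x_0)$. Since $m\ge d$, each strip contains a window. Give that window the value $x_0$ or $x_1$, on a background of $x_0$. The risk is $\gtrsim d/m$. This finishes the proof if $M_\varphi$ is below an absolute constant.

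\emph{The term $d\log(M_\varphi)/m$.} Let $M_\varphi$ be large. Condition \eqref{eq:steep} fails for $L=M_\varphi-1$ and some interval $J$, necessarily of positive length. So $\varphi$ changes by more than $\frac{L-1}2\max\{\osc(J),\epsilon\}$ on one side of $J$ within $J^L$. By symmetry we take this to be the right side. There is then $x'\in J^L$, to the right of $J$, with
\[
\Delta:=\varphi(x')-\sup_J\varphi\ge\frac{M_\varphi}{3}\max\{\osc(J),\epsilon\}.
\]
Put $P=\lfloor\sqrt{M_\varphi}/2\rfloor$ and $t=2|J|/L$. Then $x'-tj^2\in J$ for $1\le j<P$.

Keep the blocks of the previous construction. Each strip has area at least
\[
\frac N{2d}=\frac1{2\gamma\epsilon^2}\ge\frac{M_\varphi^2}{18\gamma\Delta^2}\ge\frac{M_\varphi^2}{18}.
\]
Its longer side therefore has length at least $P$. Split that side into $P$ equal parts, discarding any remainder. Each piece has area at least $M_\varphi^2/(36P\gamma\Delta^2)\ge W_0$. Choose translates of one window in these pieces, and number them $v=1,\dots,P$.

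Pattern $\tau\in[P]$ gives window $v$ the value
\[
x'-t(v-\tau)^2\in I,
\]
on a background of $x'$. The union of the windows in a strip is a rectangle on which $v$ depends on one coordinate only. So $1$, $v$ and $v^2$ define three rank-one matrices, and all these tensors belong to $\mathcal C$.

For patterns $\tau\ne\tau'$, the values of $\varphi$ differ by an amount in $[\Delta,2\Delta]$ on windows $\tau$ and $\tau'$. On every other window they differ by at most $\osc(J)\le3\Delta/M_\varphi$. Thus \eqref{eq:pattern} holds, and the risk is $\gtrsim d\log(M_\varphi)/m$. Together with the support term, this proves the theorem. \hfill$\square$

\subsection{Proof of Remark \ref{rmk:ex}}\label{app:ex}
For a bi-Lipschitz link, $\osc(J)$ is comparable to $|J|$, so $M_\varphi$ is bounded.

For $\varphi(x)=e^{1-1/x}$, let $\Lambda=\log(e/\epsilon)\ge2$, so that $\varphi(1/\Lambda)=\epsilon$. Taking $J=(0,1/\Lambda]$ in \eqref{eq:steep} gives $(L+1)\log L\ge\Lambda$. Conversely, let $L\ge16\Lambda$ and let $J$ have right endpoint $b$. If $b\le1/(2\Lambda)$, then $\varphi\le\epsilon$ on $J^L$. Otherwise, since $|(\log\varphi')'(x)|\le x^{-2}$, the function $\log\varphi'$ varies by at most $1$ within distance $b/L$ of $b$. So the extension to the right adds at most $e\osc(J)$. The extension to the left adds at most $\osc(J)$, because $\varphi'(x)\le2\varphi'(x')$ for $x\le x'$. Hence \eqref{eq:steep} holds, and $\log M_\varphi\asymp\log\Lambda$.

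For the logistic link, $\log\varphi'$ is $1$-Lipschitz. If $L\ge16\Xmax$, each extension adds at most $e^2\osc(J)$, so \eqref{eq:steep} holds. It also holds for $L\ge1/\epsilon$. Conversely, let $L$ be large with $L^3\le\min\{\Xmax,1/\epsilon\}$, and take $J=[-\Xmax,-3\log L]$. Then $\osc(J)\le KL^{-3}$, while $0\in J^L$ gives $\osc(J^L)\ge1/2$. So \eqref{eq:steep} fails for this $L$.

For $\varphi(x)=\max\{x,0\}$, the interval $J=[-1,0]$ gives $M_\varphi\ge\epsilon^{-1/2}$. This matches the general bound $M_\varphi\le\max\{2,\lceil1/\epsilon\rceil\}$ on the logarithmic scale. \hfill$\square$

\end{document}
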